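# Counting the Closed Patterns of a Random Database Is Hard on Average, under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract:** The average number of closed patterns in a random database is now well understood. We study the cost of computing the actual number. The database has $n$ objects and a polynomially related number of attributes, and its entries are independent with a fixed rational density $p$. Under the randomized Exponential Time Hypothesis, we prove that counting its closed patterns takes time $n^{\Omega(\log n)}$. This holds even modulo 2, and even with an error probability $n^{-B}$ for a suitable constant $B$. Listing all the closed patterns is therefore optimal up to a polynomial. For a frequency threshold $\gamma\le n^{1-\varepsilon}$, the difficulty is governed by $\rho=\min_j|\gamma-np^j|/\sqrt\gamma$. If $\rho$ is below a small multiple of $\log n$, the lower bound holds for both closed and frequent patterns. If $\rho$ is above a large multiple of $\log n$, an explicit formula gives both counts with high probability.

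**Keywords:** data mining, average-case complexity, closed patterns, formal concepts, counting

## 1 Introduction

Before mining a database, one would like to know how many patterns it contains. Counting them is #P-hard, but the databases which prove this are artificial. Lhote, Rioult and Soulet (2005) proposed to measure the difficulty of mining on random databases instead, and they computed average numbers of frequent and closed patterns. They ended by asking for a method that estimates the number of patterns from a database and a threshold.

The number of patterns bounds the time needed to *list* them, but it says nothing about the time needed to *count* them. A random database has no hidden structure, and its number of closed patterns is concentrated around a known value. One could thus hope for a fast exact method on such data.

We show that no such method exists, unless 3-SAT has randomized subexponential algorithms. We use the Bernoulli model of Lhote *et al.*, with fixed rational density and polynomially related dimensions. Under this assumption, the average complexity of counting closed patterns is $n^{\Theta(\log n)}$. The lower bound applies to all algorithms, including those which fail with a small enough inverse polynomial probability. Equivalently, it applies to the number of concepts of a random context, and to the number of maximal bicliques of a dense random bipartite graph.

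We also locate the hard thresholds, up to a constant factor in one parameter. The asymptotics of Lhote *et al.* for a proportional threshold leave out the case where $\gamma/n$ is a power of $p$. These exceptional values turn out to have a computational meaning. For $\gamma\le n^{1-\varepsilon}$, and under the same assumption, counting is hard in a window of width of order $\sqrt\gamma\log n$ around each value $np^j$. Outside a window wider by a constant factor, the answer is almost always given by a formula. For small thresholds, the hard windows cover everything.

Section 2 gives the definitions and discusses earlier work. Section 3 states the results, and Section 4 explains the reduction. Open problems and a conclusion follow in Sections 5 and 6. The proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Notations

A database is a boolean matrix $(x_{u,w})$ with $n$ rows (objects) and $m$ columns (attributes). A *pattern* is a nonempty set of attributes. A row $u$ *contains* $A$ if $x_{u,w}=1$ for all $w\in A$, and the *support* of $A$ is the set of rows containing it. We write $x[R\times A]$ for the product of the entries in $R\times A$. Logarithms are in base 2 unless stated otherwise.

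**Definition 1 (frequent pattern)**
*A pattern is $\gamma$-frequent if its support has at least $\gamma$ rows. The number of these patterns is $F_\gamma$.*

**Definition 2 (frequent closed pattern)**
*A pattern $A$ is $\gamma$-closed if it is $\gamma$-frequent and every attribute outside $A$ is missing from some row of its support. The number of these patterns is $C_\gamma$.*

Here $F_\gamma$ and $C_\gamma$ are the counts in the given database, not their averages. The number of formal concepts exceeds $C_1$ by at most 2, and the difference is computable in linear time.

### 2.2 Pattern counting

In the worst case, it is #P-hard to count frequent patterns (Gunopulos *et al.*, 1997) and concepts (Kuznetsov, 2001). Chen *et al.* (2026) give a conditional worst-case lower bound for maximal bicliques in terms of the degeneracy.

The average analysis of Lhote *et al.* (2005) was extended to general sources by Lhote (2010). Sakurai (2021) proved that the average number of concepts is superpolynomial. Bodini (2026) determined it up to a factor $1+o(1)$ and proved concentration. These works give no lower bound on the time needed to count in a random database.

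### 2.3 Related work

Reductions from the worst case to the average case for counting problems go back to the permanent (Lipton, 1991). Three results are closest to ours.

- Boix-Adserà, Brennan and Bresler (2019) treat cliques of a fixed size in Erdős–Rényi graphs. Goldreich (2020) gives a simple reduction for their parity.
- Hirahara and Shimizu (2021) prove, under the hypothesis used here, that counting $a\times a$ bicliques in a random bipartite graph takes time $n^{\Omega(a)}$ for constant $a$.
- Dalirrooyfard *et al.* (2025) obtain a bound $n^{\Omega(\sqrt k)}$ for the parity of the number of orthogonal $k$-tuples, on specially built distributions.

These results tolerate a larger error probability than ours. They all start from a count which is a polynomial of low degree in the input. Closure, however, is a condition on all the rows and columns, and $C_\gamma$ mixes patterns of all sizes. The usual gadgets which remove closure or separate the sizes do not preserve the Bernoulli distribution. To our knowledge, no superpolynomial lower bound for computing $C_\gamma$ on this distribution had been derived from a worst-case hypothesis.

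We borrow several tools. Inclusion–exclusion over colour classes is used by Hirahara and Shimizu (2021). Random deletions which make a count odd are used by Boix-Adserà *et al.* Summing a polynomial over an affine subspace is classical (Alon *et al.*, 2005; Goldreich, 2020). Reducing the error by placing a small instance inside a large random one is the principle of direct product theorems (Impagliazzo *et al.*, 2010). We analyse this step with the decomposition of Hoeffding (1948).

## 3 Results with the transactional framework

### 3.1 Hypotheses

Fix a rational $p\in(0,1)$ and a real $\varepsilon\in(0,1)$.

**Hypothesis 1 (sizes)**
*The integers $m=m(n)$ and $\gamma=\gamma(n)$ are computable in time polynomial in $n$, and*
$$n^{\varepsilon}\le m\le n^{1/\varepsilon},\qquad 1\le\gamma\le n^{1-\varepsilon}.$$
*The parameter $n$ runs through all large integers, or through all large powers of a fixed integer.*

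**Hypothesis 2 (randomized Exponential Time Hypothesis)**
*There is $c_0>0$ such that no randomized algorithm with error at most $1/3$ decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{c_0\nu})$.*

By the sparsification lemma (Impagliazzo *et al.*, 2001), this is equivalent to the usual form, in which $\nu$ is the number of variables.

### 3.2 Probabilistic model

In a *Bernoulli database*, the entries are independent and equal to 1 with probability $p$. Algorithms may be randomized. Error probabilities and expected times are taken over both the database and the coins of the algorithm.

A pattern with $j$ attributes has expected frequency $np^j$. We measure the distance from the threshold to these values by
$$\rho=\min_{j\in\mathbb N}\frac{|\gamma-np^j|}{\sqrt\gamma}.$$
Some $np^j$ lies in $(p\gamma,\gamma]$, so $\rho\le\sqrt\gamma$.

### 3.3 Results

**Theorem 1**
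*Assume Hypotheses 1 and 2. There are constants $c,B>0$, depending only on $p$, $\varepsilon$ and $c_0$, with the following property. If $\rho\le c\log n$, then no algorithm running in time $n^{c\log n}$ computes $C_\gamma \bmod 2$ on a Bernoulli database with error probability at most $n^{-B}$. The same holds for $F_\gamma\bmod 2$.*

The algorithm is asked for one bit, at one threshold. The condition on $\rho$ holds for every $\gamma\le c^2\log^2 n$. In particular, it holds for every fixed threshold, so the theorem covers the number of concepts.

The next theorem is elementary. It shows that the condition on $\rho$ is optimal up to its constant.

**Theorem 2**
*Assume Hypothesis 1. There is $B'=B'(p,\varepsilon)$ such that, if $\rho\ge B'\log n$, then with probability at least $1-n^{-\log n}$,*
$$C_\gamma=F_\gamma=\sum_{j=1}^{j_0}\binom mj,\qquad\text{where}\quad j_0=\left\lfloor\log_{1/p}(n/\gamma)\right\rfloor .$$

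For example, take $p=1/2$, $m=n$ and $\gamma=\lfloor\sqrt n\rfloor$, the threshold proposed in the second open problem of Lhote *et al.* When $n$ is an odd power of 2, $\rho$ is of order $n^{1/4}$, and one can almost always answer without reading the database. When $n$ is an even power of 2, $\rho=0$ and Theorem 1 applies.

**Theorem 3**
*Under Hypothesis 1, an algorithm which is always correct lists the $\gamma$-closed patterns and computes $C_\gamma$ and $F_\gamma$ in expected time $n^{O(\log n)}$. Under all the assumptions of Theorem 1, no algorithm which is always correct computes either count in expected time $n^{(c/2)\log n}$.*

In the hard range, exact counting and the listing of closed patterns thus have polynomially related average complexities.

## 4 Principle of the reduction

We encode a formula with a small multiple of $\log^2n$ clauses in a small submatrix. Its rows carry partial assignments, and its columns check that they agree. The rest of the database is random. There are three obstacles.

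**The count has high degree.** We divide the rows of the submatrix into about $\log_{1/p}m$ parts, and we cancel every monomial which misses a part. So many random rows have few attributes in common. As a result, the remaining monomials of large degree all vanish on a typical database, including those created by closure. We are left with a polynomial whose degree is a small fraction of the number of clauses.

**The encoding is not random.** We express the value of this polynomial at the encoding through its values at Bernoulli databases. We never need the true count at the encoding.

**There are too many queries.** Their number is superpolynomial, so an error probability $n^{-B}$ does not allow a union bound. We arrange that all queries take their variable rows from one small pool. The symmetry between objects then lets us correct all the answers at once.

## 5 Open problems

1. Does Theorem 1 hold with a constant error probability? Our correction step uses polynomially many calls, and this limits the error it tolerates.
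2. Is there a sharp constant for $\rho/\log n$ between Theorems 1 and 2?
3. What is the average complexity of counting the patterns in the positive and negative borders?
4. Does the lower bound hold in the attribute/value model of Lhote *et al.*? There, a zero in one column forces a one in another, and this breaks our consistency check.

## 6 Conclusion

The number of concepts of a Bernoulli database is easy to estimate. Under the randomized Exponential Time Hypothesis, its exact value is as hard to obtain as the whole list, up to a polynomial. The difficulty of counting therefore needs neither pathological data nor correlations. For thresholds up to $n^{1-\varepsilon}$, it depends on the distance between the threshold and the expected frequencies.

## A Proof of the lower bound

Lemmas 1 to 3 extract a polynomial of low degree from the count. Lemmas 4 and 5 show that this polynomial detects satisfiability. Lemmas 6 and 7 show how to evaluate it.

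### A.1 Parameters

We treat both counts together, and $\Phi$ denotes the parity of the chosen one. A pattern is *counted* in a set of rows if it contributes to this count, with threshold $\gamma$, in the database formed by these rows. This property depends only on the rows which contain the pattern, and it is preserved when rows are added.

Put $\lambda=\log n$ and $h=\lfloor\beta\lambda\rfloor$, where $\beta>0$ is a small constant. We assume $\rho\le\beta\lambda$. **The constants in $O$, $\Omega$ and $\Theta$, and the constants $B_0,B_1,B_2$, depend on $p$ and $\varepsilon$ but not on $\beta$.** We take $\beta$ small in terms of these constants, and then $n$ large.

Let $\gamma_0=\lceil B_0\lambda\rceil$ with $B_0$ large, and let $\gamma'=\max(\gamma,\gamma_0)$. We define three integers:

- $a$ minimizes $|\gamma'-np^a|$, so that $p\gamma'<np^a<2\gamma'$;
- $k$ is the largest integer such that $mp^k\ge 2a$;
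- $a_0=\lfloor(\varepsilon/2)\log_{1/p}n\rfloor$.

Then $a$, $k$ and $a_0$ are $\Theta(\lambda)$. Moreover $mp^k=O(\lambda)$ and $p^a\le 2n^{-\varepsilon}$.

**Lemma 1**
*In a set of at least $n/3$ independent Bernoulli rows, all patterns with at most $a_0$ attributes are counted, except with probability $e^{-\Omega(\sqrt n)}$.*

**Proof 1 (Lemma 1)**
Such a pattern has expected frequency at least $n^{1-\varepsilon/2}/3\ge2\gamma$. For each attribute outside it, the expected number of rows which contain the pattern and miss this attribute is $\Omega(\sqrt n)$. Apply the Chernoff bound to each of these $2^{O(\lambda^2)}$ events. ∎

### A.2 Encoding a formula

Consider a formula with $kh$ clauses, each having three occurrences of variables. Divide the clauses into $k$ *parts* of $h$ clauses. A *label* of a part gives a truth value to each of its $3h$ occurrences, in such a way that its clauses are satisfied. Each part has $7^h$ labels.

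For each variable, arrange its occurrences in a cycle and *link* each one to the next (a single occurrence is linked to itself). There are $3kh$ links. The formula is satisfiable if and only if one can choose a label in each part so that the two ends of every link receive the same value.

Divide the parts into at most $\lceil k^{1/3}\rceil$ groups of at most $\lceil k^{2/3}\rceil$ parts. For each pair of groups, equal or not, divide the links between them into as few *bundles* as possible, each having at most $\lfloor\frac12\log m\rfloor$ links. The number of bundles is
$$K=O(kh/\log m)+O(k^{2/3})=O(h).$$
A part *touches* a bundle if it contains an end of one of its links. Every part touches some bundle. Every bundle is touched by at least one and at most $2\lceil k^{2/3}\rceil\le h$ parts.

**Columns.** For each bundle $e$, reserve a set $W_e$ of attributes, with one attribute for each assignment of truth values to the links of $e$. The attributes in $W=\bigcup_eW_e$ are *special*, and the others are *ordinary*. We have $|W|\le K\sqrt m$. A label of part $i$ *agrees* with $w\in W_e$ if, for every link of $e$, the ends of this link in part $i$ receive the value that $w$ gives to the link.

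**Rows.** For each part $i$, reserve a set $V_i$ of
$$N=7^h\lceil 2^{h+1}p^{-K}\rceil$$
rows, divided equally among its labels. Let $Y=\bigcup_iV_i$ and $M=|Y|=2^{O(h)}$. A *transversal* consists of one row from each $V_i$. The other $n'=n-M$ rows form the *background* $\mathcal B$.

**Entries.** When part $i$ touches $e$, we call $V_i\times W_e$ a *block*. There are $O(h^2)$ blocks, and their entries are *controlled*. All the other entries of the database are drawn independently with density $p$.

Draw also a uniform bit $\xi_u$ for each $u\in Y$. The *target* $x^*$ is the following assignment of the controlled entries:
$$x^*_{u,w}=\xi_u\cdot\mathbf 1[\text{the label of }u\text{ agrees with }w].$$

### A.3 A polynomial of low degree

Let $\sigma(A)$ be the support of $A$ in $\mathcal B$. A pattern is *settled* if it is counted in $\mathcal B$.

A *term* is a quadruple $(A,A',R,R')$, where $A$ is an unsettled pattern, $A'\subseteq W\setminus A$, and $R,R'$ are disjoint subsets of $Y$, such that:

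1. $|\sigma(A)|+|R|\ge\gamma$;
2. all rows of $\sigma(A)$ contain $A'$;
3. no ordinary attribute outside $A$ is common to all rows of $\sigma(A)\cup R$.

When we count frequent patterns, we drop condition 3 and require $A'=\emptyset$. The set of terms does not depend on the controlled entries. The *monomial* of a term is
$$x[(R\cup R')\times A]\;x[R\times A'].$$

**Lemma 2**
*Modulo 2, $\Phi$ is the number of settled patterns plus the sum of the monomials of all terms.*

**Proof 2 (Lemma 2)**
Settled patterns are always counted. For any other pattern $A$, sum over the possible supports $R$ of $A$ in $Y$. The indicator that $A$ is $\gamma$-closed is
$$\sum_{\substack{R\subseteq Y\\|\sigma(A)|+|R|\ge\gamma}}x[R\times A]\prod_{u\in Y\setminus R}\bigl(1-x[\{u\}\times A]\bigr)\prod_{w\notin A}\bigl(1-x[(\sigma(A)\cup R)\times\{w\}]\bigr).$$
Expanding the first product gives $R'$. In the second product, the ordinary attributes give condition 3, and expanding over the special attributes gives $A'$ and condition 2. For frequent patterns, the second product is absent. ∎

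Let $s=B_1h\ge K$, where $B_1$ is a large integer. A term is *spanning* if $R\cup R'$ meets every $V_i$. It is *small* if
$$|R\cup R'|\le k+s,\qquad|A\cap W|\le s,\qquad|A'|\le s.$$

**Lemma 3**
*In a Bernoulli database, with probability at least $1-2^{-kh}$, every spanning term whose monomial equals 1 is small.*

**Proof 3 (Lemma 3)**
For such a term, all rows of some transversal $T$ contain $A$. There are $N^k=2^{O(kh)}$ transversals. The expected number of pairs $(T,A)$ such that the rows of $T$ contain $A$ is at most
$$N^k(1+p^k)^m\le N^ke^{mp^k}=2^{O(kh)}.$$
By Lemma 1, we may assume that all unsettled patterns have more than $a_0$ attributes. We may also assume that no transversal has more than $m/2$ common attributes, since this fails with probability at most $N^k2^mp^{km/2}$. It remains to consider $a_0<|A|\le m/2$.

A given transversal has more than $s$ common special attributes with probability at most $(|W|p^k)^s=n^{-\Omega(s)}$.

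Given that the rows of $T$ contain $A$, more than $s$ other rows of $Y$ contain $A$ with probability at most $(Mp^{a_0})^s=n^{-\Omega(s)}$.

To bound $|A'|$, condition on all the columns of $A$, and suppose that at most $k+s$ rows of $Y$ contain $A$. This fixes $\sigma(A)$ and leaves at most $2^{k+s}$ choices for $R$. Fix one. Each attribute outside $A$ is common to the rows of $\sigma(A)\cup R$ with probability $\theta=p^{|\sigma(A)|+|R|}$, independently of the others. At least $m/4$ of these attributes are ordinary. Hence the probability that no ordinary one and at least $s$ special ones are common is at most
$$e^{-\theta m/4}\,\frac{(|W|\theta)^s}{s!}\le\left(\frac{4|W|}m\right)^s=n^{-\Omega(s)}.$$
Here we used $e^{-y}y^s/s!\le1$.

The total probability is at most $2^{O(kh)}2^{k+s}n^{-\Omega(s)}+e^{-n^{\Omega(1)}}$. Since $k=O(\lambda)$, this is at most $2^{-kh}$ when $B_1$ is large. ∎

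Let $P$ be the sum of the monomials of the small spanning terms. We regard it as a polynomial over $\mathbb F_2$ in the controlled entries.

Each of these monomials involves at most $2s$ special columns. Its rows consist of a transversal and at most $s$ further rows, so it has at most $h+s$ controlled entries in each column. Therefore
$$\deg P\le D:=2s(h+s)=O(h^2),\quad\text{and $P$ has degree at most $2s$ in each row.}\tag{1}$$

Let $Z\in\mathbb F_2$ be the sum, evaluated at $x^*$, of the monomials of those small spanning terms which involve an entry of every block.

### A.4 The polynomial detects satisfiability

**Lemma 4**
*If the formula is unsatisfiable, then $Z=0$.*

**Proof 4 (Lemma 4)**
Suppose that a term contributes 1 to $Z$. In each $V_i$, choose a row $u_i$ from $R$ if possible, and otherwise from $R'$. In each $W_e$, choose an attribute $w_e$ from $A$ if possible, and otherwise from $A'$.

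Let part $i$ touch $e$. The monomial has an entry in $V_i\times W_e$. Either the row of this entry is in $R$, or its column is in $A$. So $u_i\in R$ or $w_e\in A$, and in both cases $(u_i,w_e)$ occurs in the monomial. Thus $x^*_{u_i,w_e}=1$, and the label of $u_i$ agrees with $w_e$.

The labels of $u_1,\dots,u_k$ therefore give the same value to the two ends of every link, and the formula is satisfiable. ∎

**Lemma 5**
*If the formula is satisfiable, then $\Pr[Z=1]\ge n^{-B_2}$ for a constant $B_2$.*

**Proof 5 (Lemma 5)**
A satisfying assignment determines a label in each part and an attribute in each $W_e$. Let $A^*$ be the set of these $K$ attributes. A row of $Y$ is *fit* if it carries the chosen label and all its uncontrolled entries in the columns of $A^*$ equal 1.

Put $t=2^h$. The expected number of fit rows in a part is at least $2t$. By the Chernoff bound, every part has at least $t$ fit rows with probability $1-o(1)$. Condition on the uncontrolled entries of $Y\times W$, assume that this event holds, and select $t$ fit rows in each part.

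Call the case of closed patterns with $\gamma\le\gamma_0$ *exceptional*. Put $f=\gamma_0$ in the exceptional case and $f=\gamma-1$ otherwise. Let $\mu=n'p^a$. Then $|\mu-np^a|\le1$ and $\mu=\Theta(\gamma')$. The choice of $a$ gives
$$\chi:=\frac{(f-\mu)^2}{\mu}=O(\rho^2+\lambda)=O(h^2).\tag{2}$$

Fix an ordinary attribute $w^*$. A *candidate* is a pair $(T,A)$, where $T$ is a transversal of selected rows, and $A$ consists of $A^*$ and of $a-K$ ordinary attributes other than $w^*$. A candidate is *good* if the following hold.

- **(G1)** The rows of $T$ contain $A\setminus A^*$, and $|\sigma(A)|=f$.
- **(G2)** The rows of $T$ have no other common ordinary attribute, and none of them contains $w^*$.
- **(G3)** For all $v\in A$ and $w\notin A$, some row of $\mathcal B$ contains $A\setminus\{v\}$ and misses both $v$ and $w$.
- **(G4)** If we count closed patterns, every attribute outside $A\cup\{w^*\}$ is missing from some row of $\sigma(A)$. In the exceptional case, moreover, all rows of $\sigma(A)$ contain $w^*$.

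*Step 1: one good candidate is enough.* Let $(T,A)$ be good. By (G3), every nonempty proper subset of $A$ is closed in $\mathcal B$ and has frequency at least $f+1\ge\gamma$ there. So it is settled. The pattern $A$ is unsettled: it is not closed in $\mathcal B$ in the exceptional case, and not frequent in $\mathcal B$ otherwise.

Take for $\xi$ the indicator of $T$. At the target, the attributes common to $T$ are exactly those of $A$. Indeed, the labels determine the attribute in each $W_e$, and (G2) deals with the ordinary attributes.

A term which contributes to $Z$ has a controlled entry equal to 1 in every part, so $T\subseteq R\cup R'$. Its pattern is then an unsettled subset of $A$, and so it equals $A$. The rows of $Y\setminus T$ do not contain $A^*$, so $R\cup R'=T$. We have $A'=\emptyset$, by (G4) for closed patterns and by definition for frequent ones.

By (G1), (G2) and (G4), the quadruple $(A,\emptyset,R,T\setminus R)$ is a term exactly when $R\ne\emptyset$. These $2^k-1$ terms are small and spanning, involve every block, and have value 1. Hence $Z=1$ for this $\xi$.

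As a function of $\xi$, $Z$ is a polynomial of degree at most $k+s$. A nonzero function of that degree over $\mathbb F_2$ equals 1 with probability at least $2^{-(k+s)}=n^{-O(1)}$. It remains to show that a good candidate exists with probability $n^{-O(1)}$.

*Step 2: first moment.* Fix a candidate, and condition on (G1) and on the set $\sigma(A)$. The events (G2), (G3) and (G4) concern disjoint sets of rows, and they are independent.

- The probability of (G2) is at least $(1-p^k)^m(1-p)^k=n^{-O(1)}$.
- Each row of $\mathcal B\setminus\sigma(A)$ serves a given pair $(v,w)$ in (G3) with probability at least $p^{a-1}(1-p)^2$. So (G3) fails with probability at most $am\,e^{-(1-p)^2\mu/2}$, which is $o(1)$ when $B_0$ is large.
- For closed patterns we have $f\ge\gamma_0$. So (G4) has probability at least $(1-mp^{\gamma_0})p^{\gamma_0}=n^{-O(1)}$.

Let $X$ be the number of good candidates, and let $X_1\ge X$ be the number of those which satisfy (G1). We have shown that $\mathbb EX\ge n^{-O(1)}\mathbb EX_1$. By the Cauchy–Schwarz inequality,
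$$\Pr[X>0]\ge n^{-O(1)}\frac{(\mathbb EX_1)^2}{\mathbb EX_1^2}.\tag{3}$$

*Step 3: second moment.* Let $\pi=\Pr[|\sigma(A)|=f]$. For two candidate patterns $A,\tilde A$ which share $j$ ordinary attributes, put
$$\omega_j=\pi^{-1}\Pr\bigl[\,|\sigma(\tilde A)|=f\bigm||\sigma(A)|=f\,\bigr].$$
Let $I(y)=f\ln(f/y)-f+y$, with $I(y)=y$ if $f=0$. The standard entropy lower bound for a binomial probability, followed by $\ln(1+y)\le y$, gives
$$\pi\ge\frac1{n'+1}\exp\Bigl(-I(\mu)-\frac{(f-\mu)^2}{n'-\mu}\Bigr)\ge\frac{e^{-I(\mu)}}{2n}.\tag{4}$$
Since $I(\mu)\le\chi$, relation (2) gives $\omega_j\le1/\pi\le2^{O(h^2)}\le t^k$ for every $j$.

Suppose now that $j<a/4$. Then $|A\cap\tilde A|=K+j\le a/2$. Given the set $\sigma(A)$, of size $f$, the variable $|\sigma(\tilde A)|$ is a sum of independent indicators. Its mean is
$$\tilde\mu=\mu+(f-\mu)\,\frac{p^{a-K-j}-p^a}{1-p^a}.$$
So $\tilde\mu$ lies between $\mu$ and $f$, and $|\tilde\mu-\mu|\le p^{a/2}|f-\mu|$. On this interval $|I'|\le|f-\mu|/\mu$. Hence
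$$|I(\tilde\mu)-I(\mu)|\le p^{a/2}\chi=o(1).$$
By the Chernoff bound, the conditional probability that $|\sigma(\tilde A)|=f$ is at most $e^{-I(\tilde\mu)}$. With (4), this gives $\omega_j\le4n$.

Choose two candidates independently and uniformly. They share exactly $i$ rows with probability at most $2^kt^{-i}$. Independently, they share exactly $j$ ordinary attributes with probability at most $2^a(2a/m)^j\le2^ap^{kj}$. Their conditions (G1) then have $ij$ entries of the rows of $Y$ in common. Therefore
$$\frac{\mathbb EX_1^2}{(\mathbb EX_1)^2}\le2^{k+a}\sum_{i\le k,\ j\le a-K}t^{-i}p^{(k-i)j}\omega_j .$$
If $j<a/4$, the summand is at most $4n$. If $j\ge a/4$, then $p^j\le1/t$, and the summand is at most $t^{-k}\omega_j\le1$. The ratio is thus $n^{O(1)}$, and (3) concludes the proof. ∎

### A.5 Evaluating the polynomial

For an assignment $x$ of the controlled entries, let $x_u$ be its restriction to row $u$. The next lemma replaces $x$ by random assignments, while giving each row only a few possible values.

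**Lemma 6**
*There is $q=2^{O(h)}$ with the following property. In expected time $2^{O(h^2)}$, one can draw a list $\mathcal L$ of $2^{O(h^2)}$ maps $v:Y\to\{1,\dots,q\}$ and, independently of $\mathcal L$, efficiently computable random functions $g_{u,i}$, for $u\in Y$ and $i\le q$. For an assignment $x$, let $x^v$ be the assignment whose row $u$ is $g_{u,v(u)}(x_u)$. Then:*

*(a) for fixed $x$ and $v$, the entries of $x^v$ are independent with density $p$;*

*(b) $Q(x)=\sum_{v\in\mathcal L}Q(x^v)$ for every $x$ and every polynomial $Q$ over $\mathbb F_2$ which satisfies the degree bounds (1).*

**Proof 6 (Lemma 6)**
Fix $\ell$ such that $2^{-\ell}\le p\le1-2^{-\ell}$. Give each controlled entry an independent random threshold $\tau\in\{1,\dots,2^\ell-1\}$ of mean $p2^\ell$. Represent the entry by an $\ell$-bit integer $z$, which is decoded as $\mathbf 1[z<\tau]$. A uniform $z$ is decoded as 1 with probability $p$.

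Encode 1 by $z=0$ and 0 by $z=2^\ell-1$, and let $z_u$ be the resulting bit vector for $x_u$. After composition with the decoding, $Q$ becomes a polynomial $\tilde Q$ of degree at most $\ell D$. Its degree in each row is less than $r:=2s\ell+1$.

Put $r'=r+\lceil\log M\rceil$. For each $u\in Y$, draw two independent uniform linear maps: $H_u$ from $\mathbb F_2^{\ell D+1}$ to $\mathbb F_2^{r'}$, and $G_u$ from $\mathbb F_2^{r'}$ to the space containing $z_u$. Identify $\{1,\dots,q\}$ with $\mathbb F_2^{r'}\setminus\{0\}$, and let $g_{u,i}(x_u)$ be the decoding of $z_u+G_ui$. For $i\ne0$ the vector $G_ui$ is uniform, which proves (a).

A polynomial over $\mathbb F_2$ sums to zero on any vector space whose dimension exceeds its degree. Hence
$$Q(x)=\sum_{y\ne0}\tilde Q\bigl((z_u+G_uH_uy)_{u\in Y}\bigr).$$
A summand has the required form unless $H_uy=0$ for some rows $u$. To deal with such a row, fix a subspace $E\subseteq\mathbb F_2^{r'}$ of dimension $r$. By the same identity applied in row $u$, the value at $z_u$ is the sum of the values at $z_u+G_ui$ over $i\in E\setminus\{0\}$. Make this replacement in each such row in turn. We obtain a list $\mathcal L$ which satisfies (b) and depends only on the maps $H_u$.

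For $y\neq0$, the events $H_uy=0$ are independent and have probability $2^{-r'}$. So
$$\mathbb E|\mathcal L|\le2^{\ell D+1}(1+2^{r-r'})^M\le e\,2^{\ell D+1}.$$
We redraw the maps $H_u$ until $|\mathcal L|$ is at most twice this bound. ∎

**Lemma 7**
*Consider a random pool of $U=2^{O(h)}$ indexed rows, which is independent of $\mathcal B$. The rows of the pool may depend on each other. Let $\mathcal S$ be a fixed family of $2^{O(h^2)}$ sets of $M$ indices, such that the rows of each $S\in\mathcal S$ are independent Bernoulli rows.*

*Suppose that an algorithm computes $\Phi$ on a Bernoulli database in time $2^{h^2}$ with error at most $\delta$. Then all the values $\Phi(\mathcal B\cup S)$, for $S\in\mathcal S$, can be computed in time $2^{O(h^2)}$. The probability that any of them is wrong is at most $n^{O(1)}\sqrt\delta+n^{-\omega(1)}$.*

**Proof 7 (Lemma 7)**
Permute the rows at random before each call. The probability $\eta$ that the algorithm errs on a given database is then a symmetric function of the rows, and $\mathbb E\eta\le\delta$.

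Put $d=\lceil2\log_{1/p}m\rceil$ and $L=8U^2$. Choose $d$ disjoint *batches* of $L$ rows in $\mathcal B$. At least $n/3$ rows of $\mathcal B$ lie outside them. Draw a fresh copy of each batch. For $J\subseteq\{1,\dots,d\}$, let $\mathcal B^J$ be obtained by replacing the batches in $J$ by their copies. We claim that, except with probability $2^{-\Omega(\lambda^2)}$,
$$\Phi(\mathcal B\cup S)=\sum_{J\ne\emptyset}\Phi(\mathcal B^J\cup S)\pmod 2.\tag{5}$$

Indeed, by Lemma 1, the patterns with at most $a_0$ attributes are counted for every $J$. Next, the probability that some set of $a_0$ attributes is contained in a row, old or fresh, of every batch is at most
$$(2L)^dm^{a_0}p^{da_0}\le(2L)^dm^{-a_0}=2^{-\Omega(\lambda^2)}.$$
If there is no such set, then each longer pattern is unaffected by the replacement of some batch. Every pattern is then counted for an even number of sets $J$, which proves (5).

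For $J\neq\emptyset$, let $b_J(S)$ be the expectation of $\eta(\mathcal B^J\cup S)$ over the fresh rows. We show that
$$\mathbb E\max_{S\in\mathcal S}b_J(S)\le2\sqrt\delta.\tag{6}$$
Condition on the rows of $\mathcal B$ which are not replaced. Then $\eta$ is a symmetric function of $L'=M+|J|L$ rows. Let $\delta'$ be its mean when these rows are independent Bernoulli rows. Hoeffding's decomposition writes
$$\eta=\sum_T\eta_{|T|}(T),$$
where $T$ runs through the subsets of these rows. The summands are orthogonal, and each has mean zero in each of its rows. Since $0\le\eta\le1$, we get $\binom{L'}i\,\mathbb E\eta_i^2\le\delta'$.

Averaging over the fresh rows gives $b_J(S)=\sum_{T\subseteq S}\eta_{|T|}(T)$. At most $\binom Ui$ sets of size $i$ are contained in a member of $\mathcal S$, and each of them consists of independent Bernoulli rows. So the conditional expectation of the maximum is at most
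$$\sum_{i\le M}\binom Ui\binom{L'}i^{-1/2}\sqrt{\delta'}\le\sum_{i\ge0}\Bigl(U\sqrt{2/L'}\Bigr)^i\sqrt{\delta'}\le2\sqrt{\delta'}.$$
Here we used $\binom{L'}i\ge(L'/2)^i/i!$. Jensen's inequality now gives (6).

By (6) and Markov's inequality, except with probability $2^{d+3}\sqrt\delta$, we have $\sum_{J\neq\emptyset}b_J(S)\le1/4$ for all $S$ simultaneously.

For each $S$, evaluate the right side of (5) with the algorithm $n$ times, using new fresh rows each time, and take the majority. On the event above, given the pool and $\mathcal B$, each repetition contains a wrong call with probability at most $1/4$, independently of the others. The Chernoff bound, with a union bound over $\mathcal S$ and over all uses of (5), gives the result, since $2^d=n^{O(1)}$. ∎

### A.6 The reduction

**Proof 8 (Theorem 1)**
Take $c=\beta^2/2$, so that $c\le\beta$ and $n^{c\log n}\le2^{h^2}$. Suppose that an algorithm as in the statement exists.

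Given a formula with $\nu$ clauses, choose an admissible $n$ with $\lambda=\Theta(\sqrt{\nu/\beta})$ and $kh\ge\nu$. Repeat a clause until there are exactly $kh$ clauses. Note that $h^2=O(\beta\nu)$.

A *trial* draws the uncontrolled entries and the bits $\xi_u$, and then computes $Z$ as follows. Draw an independent Bernoulli assignment $x'$ of the controlled entries. For a function $Q$ of these entries, put
$$\partial Q(x)=\sum_{I\subseteq\{1,\dots,k\}}Q(x\text{ on the parts in }I,\ x'\text{ on the other parts}).$$
The polynomial $\partial P$ satisfies (1). For a set $J$ of blocks, let $x^{*J}$ be the target with the blocks in $J$ set to zero. Then
$$Z=\sum_JP(x^{*J})=\sum_J\partial P(x^{*J})=\sum_J\sum_{v\in\mathcal L}\partial P\bigl((x^{*J})^v\bigr).\tag{7}$$
The first equality is inclusion–exclusion modulo 2. The second holds because a summand with $I\ne\{1,\dots,k\}$ ignores some block of $x$, and so cancels in the sum over $J$. The third is Lemma 6(b).

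The right side of (7) involves $2^{O(h^2)}$ databases, indexed by $(J,v,I)$. Condition on $\xi$ and $\mathcal L$. By Lemma 6(a), each of them is a Bernoulli database.

The operator $\partial$ cancels the constant in Lemma 2 and every term which is not spanning. By Lemma 3, we may therefore replace $\partial P$ by $\partial\Phi$ on the right side of (7), except with probability
$$2^{O(h^2)}2^{-kh}=n^{-\omega(1)}.$$

All these databases share the background $\mathcal B$. The controlled entries of a row $u\in Y$ either equal $x'_u$, or are determined by $v(u)$ and by the blocks of $J$ which meet this row. So the rows of $Y$ come from a pool of at most $M(q2^K+1)=2^{O(h)}$ rows. This pool is independent of $\mathcal B$, and the indices used by each database are fixed. Lemma 7 thus computes all the required values of $\Phi$.

With $\delta=n^{-B}$ and $B$ large enough, a trial returns $Z$ with error at most $n^{-B_2-1}$.

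Run $\lceil3n^{B_2}\rceil$ independent trials, and accept if one of them returns 1. By Lemmas 4 and 5, the error probability is at most $e^{-3}+o(1)$. The expected time is $2^{O(h^2)}=2^{O(\beta\nu)}$, and stopping after ten times this bound keeps the error below $1/3$. For small $\beta$, this contradicts Hypothesis 2. ∎

## B Proofs of the remaining theorems

**Proof 9 (Theorem 2)**
We have $np^{j_0}\ge\gamma+\rho\sqrt\gamma$ and $np^{j_0+1}\le\gamma-\rho\sqrt\gamma$, with $\rho^2\le\gamma$. The Chernoff bounds give the first two estimates below.

- A pattern with at most $j_0$ attributes is infrequent with probability at most $e^{-\rho^2/4}$.
- A pattern with $j_0+1$ attributes is frequent with probability at most $e^{-\rho^2/2}$.
- If $|A|\le j_0$ and $w\notin A$, then the probability that no row contains $A$ and misses $w$ is at most $e^{-(1-p)\gamma}\le e^{-(1-p)\rho^2}$.

There are $2^{O(\log^2n)}$ such events. When $B'$ is large, none of them occurs with probability at least $1-n^{-\log n}$. The frequent patterns are then exactly those with at most $j_0$ attributes, and they are all closed. ∎

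**Proof 10 (Theorem 3)**
Let $b$ be the least integer such that the database has no $b\times b$ submatrix of ones. It can be found in time $(nm)^{O(b)}$.

Call *intent* any intersection of rows, including the full set of attributes. An intent either has fewer than $b$ attributes, or is the intersection of fewer than $b$ rows. So all the intents and their supports can be listed in time $(nm)^{O(b)}$. This gives the $\gamma$-closed patterns.

The number $\varphi(A)$ of attribute sets whose closure is the intent $A$ satisfies
$$\varphi(A)=2^{|A|}-\sum_{A'\subsetneq A,\ A'\text{ intent}}\varphi(A').$$
Summing $\varphi$ over the intents of frequency at least $\gamma$, and subtracting 1 for the empty set, gives $F_\gamma$.

Since $\Pr[b>j]\le(nm)^jp^{j^2}$, the expected time is at most
$$\sum_{j\ge0}(nm)^{O(j+1)}p^{j^2}=n^{O(\log n)}.$$

Conversely, take an algorithm which is always correct and has expected time $n^{(c/2)\log n}$, and stop it after $n^{c\log n}$ steps. By Markov's inequality, its error is at most $n^{-(c/2)\log n}\le n^{-B}$. This contradicts Theorem 1. ∎
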